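# A JUMP IN THE MINIMAX RATE FOR ONE COEFFICIENT IN HIGH-DIMENSIONAL BINARY VARYING-COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the estimation of one coefficient function in a binary varying-coefficient model with $s=n^{\gamma+o(1)}$ coefficients of smoothness $d$. The predictors are bounded, well conditioned, independent of a uniform index variable and of known distribution, and the linear predictor is bounded. Under the identity link, the univariate rate $n^{-2d/(2d+1)}$ is attainable for every $s$. For smooth non-polynomial links, including the logit and the probit, we find the exponent of the minimax squared error under the least favorable design, for all $\gamma\in(0,1)$ except $d/(d+1)$. Below this value, the exponent has infinitely many linear pieces. At this value it jumps, and above it the risk is $\min\{1,s(s/n)^{2d}\}n^{o(1)}$. When $\gamma>2d/(2d+1)$, no method can reliably tell an irrelevant predictor from one whose coefficient is a small nonzero constant. The upper bounds are attained by solving a moment equation with complex weights.

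*Key words and phrases:* Diverging parameters, incidental parameters, logistic regression, minimax lower bound, variable selection.

## 1. Introduction

Varying-coefficient models (Hastie and Tibshirani (1993)) let the effect of each predictor change with an index variable such as age or time. For a binary response $Y$, predictors $X=(X_1,\ldots,X_s)^T$ and an index $T$, the model is

$$g(E[Y|X,T])=X^T\alpha(T),\tag{1.1}$$

where $g$ is a known link and $\alpha=(\alpha_1,\ldots,\alpha_s)^T$ consists of unknown functions of smoothness $d$. With $s$ fixed, each coefficient can be estimated with squared error of order $n^{-2d/(2d+1)}$, as if the others were known, and the link has no effect on this rate.

Lian (2012) developed spline estimation and variable selection for generalized varying-coefficient models with a diverging number $s$ of relevant predictors. Apart from a term due to the penalty, his bound on the total squared error with $K$ basis functions is

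$$\frac{Ks}{n}+\frac{s^2}{K^{2d}},\tag{1.2}$$

and he requires that (1.2) be $o((Ks)^{-3})$. For $d=2$, this forces $s=o(n^{1/24})$. We ask how large $s$ can be before an individual coefficient becomes harder to estimate, or to distinguish from zero, for every method.

Penalized procedures for generalized models were developed further by Lian, Meng, and Zhao (2015) and Li, Ke, and Zhang (2015). The closest minimax theory is that of Klopp and Pensky (2015), who treat the identity link, predictors independent of the index, and the error summed over all coefficients. Their nonparametric term is essentially a sum of univariate rates. For one component of a sparse additive model, Gregory, Mammen, and Wahl (2021) give sufficient conditions for the univariate rate, using undersmoothing and resmoothing as in Fan and Zhang (1999). These results do not locate the point where the univariate rate fails, and they suggest no role for the link.

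We show that the link changes the polynomial rate. For a smooth non-polynomial link, a bounded linear predictor, and a known design that is bounded, well conditioned and independent of $T$, the worst-case minimax risk for $\alpha_1$ is, up to a factor $n^{o(1)}$,

$$
\begin{cases}
\displaystyle\max_{N\ge1}\ s^{N-1}n^{-2dN^2/\{2(d+1)N-1\}}, & \gamma<d/(d+1),\\[2mm]
\min\{1,\ s(s/n)^{2d}\}, & \gamma>d/(d+1),
\end{cases}\tag{1.3}
$$

where $s=n^{\gamma+o(1)}$. The two expressions do not meet. The jump occurs at $s=n^{d/(d+1)}$, which is exactly where it becomes impossible to make both terms of (1.2) small. For $d=2$, the univariate exponent survives up to $s=n^{36/55}$, and consistency fails beyond $s=n^{4/5}$. Under the identity link there is no deterioration at all.

The obstruction is an incidental parameter problem, related to those of Neyman and Scott (1948) and Chamberlain (2010). Our lower bound uses moment matching, as in Lepski, Nemirovski, and Spokoiny (1999) and, for variance estimation under rough designs, Aronow and Lopatto (2026). Its case $N=2$ is analogous to the elbow for integral functionals (Birgé and Massart (1995)). In the upper bound, the corrections at several resolutions follow ideas of Kerkyacharian and Picard (1996) and Robins et al. (2008), and the use of complex noise to remove bias goes back to Stefanski (1989). Bias reduction for smooth functionals in high dimensions (Koltchinskii (2022)) is usually analyzed through operator norms of derivatives. Here those norms grow polynomially in $s$, and we use Hilbert–Schmidt bounds instead.

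Section 2 gives the lower bound, the estimator, and the consequences for variable selection. Section 3 contains two exact numerical illustrations. Proofs are in the Appendix.

## 2. Minimax Rates and Sampling Properties

We observe i.i.d. triples $(X_i,T_i,Y_i)$, $i=1,\ldots,n$, from (1.1), with $Y_i\in\{0,1\}$ and $\log s/\log n\to\gamma\in(0,1)$. Thus a set of $s$ predictors containing all the relevant ones is given. The lower bounds extend to any larger number of candidates, by appending independent random signs with zero coefficients.

Fix $d,R,M>0$ and $B\ge6$, and let $d_0$ be the largest integer strictly smaller than $d$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the $L_2[0,1]$ norm of a function.

**Assumption (A).** $T$ is uniform on $[0,1]$ and independent of $X$. We have $\max_j|X_j|\le B$, and the eigenvalues of $\Sigma=EXX^T$ lie in $[1/B,B]$.

**Assumption (B).** Each $\alpha_j$ and its first $d_0$ derivatives are bounded by $R$, and $|\alpha_j^{(d_0)}(t)-\alpha_j^{(d_0)}(t')|\le R|t-t'|^{d-d_0}$. Also, $|x^T\alpha(t)|\le M$ for all $t$ and all $x$ in the support of $X$.

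**Assumption (C).** The function $g^{-1}:\mathbb R\to(0,1)$ is infinitely differentiable with positive derivative, and $g$ is not a polynomial on $g^{-1}((-M,M))$.

The logit, probit and complementary log-log links satisfy (C). Under (A)–(C), the success probabilities stay away from zero and one, and the Fisher information is well conditioned at every $t$. Let

$$\mathcal R_n=\sup_{P_X}\ \inf_{\hat\alpha_1}\ \sup_\alpha E\|\hat\alpha_1-\alpha_1\|^2,$$

where the law $P_X$ of $X$ satisfies (A) and $\alpha$ satisfies (B). The estimator is allowed to depend on $P_X$.

### 2.1. Lower bound based on moment matching

Put $\gamma_*=d/(d+1)$, $a_N=2(d+1)N-1$, and

$$\nu_N=\frac{2dN^2}{a_N}-(N-1)\gamma,\qquad
\nu=\begin{cases}\min_{N\ge1}\nu_N,&\gamma<\gamma_*,\\ \max\{0,\,2d-(2d+1)\gamma\},&\gamma>\gamma_*.\end{cases}$$

Here $\nu_1=2d/(2d+1)$ is the univariate exponent. The minimum is attained, since $\nu_N\to\infty$ when $\gamma<\gamma_*$.

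**Theorem 1.** *Under* (A)–(C), *if $\gamma\ne\gamma_*$, then $\mathcal R_n\ge n^{-\nu-o(1)}$. If $\gamma>2d/(2d+1)$, then $\liminf_n\mathcal R_n>0$.*

The least favorable design is a coding of a factor with $s$ levels, one common and the others rare. To recover $\alpha_1$ from the common level, one must know a sum of linear predictors over rare levels. The data supply unbiased estimates of success probabilities, but the term of order $N$ in the expansion of $g$ is visible only when $N$ observations fall close together. Above $\gamma_*$, the probabilities can change by a fixed amount between neighboring observations, and terms of every order matter.

### 2.2. Estimator based on complex weights

Let $\phi\in C^\infty(\mathbb R)$ agree with $g^{-1}$ on $[-M,M]$, with $\phi'>0$ everywhere and $\phi'=1$ outside a compact set. For an integer $k\geq 1$, we use the almost analytic extension

$$\Phi(u+\mathrm iv)=\sum_{j=0}^k\frac{\phi^{(j)}(u)}{j!}(\mathrm i\tilde v)^j+\mathrm i(v-\tilde v),$$

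where $\tilde v$ is $v$ truncated to $[-v_0,v_0]$ and $v_0>0$ is small. The map $G(a)=E[X\Phi(X^Ta)]$ is a bijection of $\mathbb C^s$, as shown in the Appendix. With $F=G^{-1}$,

$$\alpha(t)=F(m(t)),\qquad m(t)=E[XY|T=t].\tag{2.1}$$

Let $P_K$ be the $L_2$ projection onto piecewise polynomials of degree $d_0$ on $K$ equal intervals, and let $\Pi_K(t,t')$ be its kernel. Fix a small $\delta>0$, an integer $0\le J\le k$ and a number $\varepsilon>0$, and put $K=\lceil n^{1-\delta}/s\rceil$. Split the sample into parts $0,\ldots,J$ of size $n'=\lfloor n/(J+1)\rfloor$.

By Newton's identities, there are complex numbers $w_1,\ldots,w_k$ with

$$\sum_r w_r=1,\qquad\sum_r w_r^j=0,\quad 2\le j\le k.\tag{2.2}$$

From part 0, take the first $kn_1$ observations in each of the $K$ intervals, where $n_1=\lfloor n'/(2kK)\rfloor$. If an interval has too few observations, set $\hat\alpha_1=0$. Otherwise, arrange those in the interval containing $t$ into $n_1$ blocks of size $k$, and set

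$$\hat m(t)=\frac1{n_1K}\sum_{b=1}^{n_1}\sum_{r=1}^k w_r\Pi_K(t,T_{br})X_{br}Y_{br}.$$

The other parts estimate finer details of $m$. For $K_l=2^lK$ and $1\le l\le\bar l=\lceil(2/d)\log_2n\rceil$, let

$$\hat h^{(r)}_l(t)=\frac1{n'}\sum_{i\in\text{part }r}\{\Pi_{K_l}(t,T_i)-\Pi_{K_{l-1}}(t,T_i)\}X_iY_i .$$

Put $K_0=\lceil n^{\nu/(2d)}\rceil$ for the final smoothing step (in the last display, $K_{l-1}$ means $K$ when $l=1$), and put $\Lambda=n^{1-\nu/\nu_1}$. Let $\mathcal L_j$ consist of the tuples $(l_1,\ldots,l_j)\in\{1,\ldots,\bar l\}^j$ with

$$2^{\,l_1+\cdots+l_j-\max_r l_r}\le\Lambda .$$

The set $\mathcal L_0$ contains only the empty tuple. Define

$$\hat A(t)=\sum_{j=0}^J\frac{1}{j!\,\varepsilon^j}\sum_{\mathcal L_j}\ \sum_{I\subset\{1,\ldots,j\}}(-1)^{j-|I|}\,e_1^TF\Big(\hat m(t)+\varepsilon\sum_{r\in I}\hat h^{(r)}_{l_r}(t)\Big).\tag{2.3}$$

The estimator $\hat\alpha_1$ is the real part of $P_{K_0}\hat A$, truncated to $[-R,R]$. When $\gamma>\gamma_*$ we take $J=0$, so that $\hat A=e_1^TF(\hat m)$.

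**Theorem 2.** *Suppose* (A)–(C) *hold, $P_X$ is known, and $\gamma\ne\gamma_*$. For every $\delta'>0$, the parameters $\delta,J,\varepsilon,k$ can be chosen so that $E\|\hat\alpha_1-\alpha_1\|^2\le n^{-\nu+\delta'}$ for all large $n$, uniformly in $P_X$ and $\alpha$. Consequently, $\mathcal R_n=n^{-\nu+o(1)}$.*

Direct calculation shows that $\nu_{N+1}<\nu_N$ if and only if

$$\gamma>\gamma_N:=\gamma_*\Big(1-\frac1{a_Na_{N+1}}\Big).$$

The $\gamma_N$ increase to $\gamma_*$, so each $N$ determines the rate on an interval of its own. The univariate exponent holds up to $\gamma_1=2d(4d+1)/\{(2d+1)(4d+3)\}$. Moreover,

$$\lim_{\gamma\uparrow\gamma_*}\nu=\frac d{d+1}+\frac d{2(d+1)^2},\qquad \lim_{\gamma\downarrow\gamma_*}\nu=\frac d{d+1}.$$

### 2.3. Variable selection and the role of the link

Say that a set $\hat S\subset\{1,\ldots,s\}$ is *correct at level $\rho$* if it contains every $j$ with $\|\alpha_j\|\ge\rho$ and no $j$ with $\alpha_j\equiv0$.

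**Theorem 3.** *Suppose* (A)–(C) *hold and $P_X$ is known.*

(i) *Let $\gamma_*<\gamma<2d/(2d+1)$ and $\delta'>0$. If $\rho^2=s(s/n)^{2d}n^{\delta'}$, some rule is correct at level $\rho$ with probability tending to one, uniformly in $P_X$ and $\alpha$. If $\rho^2=s(s/n)^{2d}n^{-\delta'}$, there are designs under which every rule fails with probability at least $1/2-o(1)$ for some $\alpha$.*

(ii) *If $\gamma>2d/(2d+1)$, the same failure occurs at a constant level $\rho>0$.*

These limits come from the link. Suppose instead that $E[Y|X,T]=X^T\alpha(T)$, with $Y$ still binary. Then $e_1^T\Sigma^{-1}XY$ has conditional mean $\alpha_1(T)$ and conditional second moment at most $B$, given $T$. A projection estimator based on this variable has risk $O(n^{-2d/(2d+1)})$ for every $s$.

The limits also cannot be seen in the total error. If $\tilde m$ is the ordinary projection estimator of $m$, Lemma A.1 and the Lipschitz property of $F$ give

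$$E\|F(\tilde m)-\alpha\|^2\le C\Big(\frac{Ks}n+\frac{s\log n}{K^{2d}}\Big)$$

for every $K$. Thus the average error per coefficient has the univariate exponent for all $\gamma$, even when a particular coefficient cannot be estimated consistently.

We have not determined the factors $n^{o(1)}$, the rate at $\gamma=\gamma_*$, or the rate for count responses. The lower bounds remain valid when $P_X$ is unknown, but our estimator uses $P_X$ and the constants in the assumptions. Its purpose is to show that the lower bounds are sharp.

## 3. Numerical Examples

Both examples are exact calculations.

**Example 1.** Assign the success probabilities $(0.9,0.3,0.3)$ to three levels by a random cyclic shift. As an alternative, assign $(0.1,0.7,0.7)$ in the same way. Both triples have sum $1.5$ and sum of squares $0.99$. Hence any two responses have the same joint law under the two assignments, whether or not they come from the same level. The sums of the log-odds, however, are $\log(81/49)$ and $-\log(81/49)$. This is the mechanism of Theorem 1 with $N=3$.

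**Example 2.** Table 1 gives the rates for $d=2$. At $\gamma=2/3$, the exponent drops from $7/9$ to $2/3$.

Table 1. Minimax risk for one coefficient when $d=2$, up to factors $n^{o(1)}$.

| Range of $\gamma$ | Risk under (A)–(C) |
|---|---|
| $(0,\ 36/55]$ | $n^{-4/5}$ |
| $[36/55,\ 124/187]$ | $s\,n^{-16/11}$ |
| $[124/187,\ 260/391]$ | $s^2n^{-36/17}$ |
| $[\gamma_{N-1},\ \gamma_N]$ | $s^{N-1}n^{-4N^2/(6N-1)}$ |
| $(2/3,\ 4/5]$ | $s^5n^{-4}$ |
| $(4/5,\ 1)$ | $1$ |

## Appendix. Technical Proofs

Constants $c,C$ may depend on $d,R,M,B,g,\gamma$ and on the fixed parameters $N,\delta,J,k$, but not on $n$, $s$, $P_X$ or $\alpha$. Put $\kappa=2d-2(d+1)\gamma$, so that $s^2(s/n)^{2d}=n^{-\kappa+o(1)}$ and $\kappa>0$ exactly when $\gamma<\gamma_*$. For any real $\nu'$ and $N\ge2$,

$$\gamma+N\kappa+\frac{2dN}{N-1}\Big(1-\frac{\nu'}{\nu_1}\Big)-\nu'=\frac{a_N}{N-1}(\nu_N-\nu').\tag{A.1}$$

**Proof of Theorem 1.** Fix $N\ge2$ and put $s'=s-1$. The construction uses a small $\tau>0$ and positive integers $H,K,K_0$, unrelated to the choices in Section 2.2. They satisfy $2NH\le s'$ and $\max\{n/s,8K_0\}\le K\le n^3$, and are specified in Step 5.

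*Step 1. Two sets of probabilities.* By (C), there is $\mu_0$ with $|g(\mu_0)|<M$ and $g^{(N)}(\mu_0)\ne0$. For $\omega\in\{0,1\}$, let

$$S_\omega(z)=\sum_{r=1}^Ng\Big(\mu_0+z\cos\frac{2\pi r+\pi\omega}N\Big).$$

Averaging a trigonometric polynomial of degree less than $N$ over $N$ equally spaced angles gives its constant term. Hence $S_0$ and $S_1$ have the same Taylor coefficients below order $N$. The highest harmonic of $\cos^Nu$ is $2^{1-N}\cos Nu$, so

$$S_0(z)-S_1(z)=b_Nz^N\{1+O(z)\},\qquad b_N=\frac{N2^{2-N}g^{(N)}(\mu_0)}{N!}\ne0.$$

The factor in braces is smooth. Taking its $N$th root and using the inverse function theorem, we obtain a smooth function $z(y)$ near zero such that

$$z(0)=0,\qquad S_0(z(y))-S_1(z(y))=b_Ny^N.\tag{A.2}$$

*Step 2. The design and the coefficients.* Take an $s'\times s'$ orthogonal matrix with entries bounded by $\sqrt{2/s'}$, such as the discrete cosine matrix. Multiply its columns by signs, fixed in Step 3, and call them $o_1,\ldots,o_{s'}$. Let $\bar o=(2NH)^{-1/2}\sum_{v\le2NH}o_v$. Let

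$$X=\begin{cases}(1,\bar o^T)^T&\text{with probability }1/2\quad(\text{level }0),\\ (0,\sqrt{s'}\,o_v^T)^T&\text{with probability }1/(2s')\quad(\text{level }v=1,\ldots,s').\end{cases}$$

The entries of $X$ are bounded by $\sqrt2$, and the eigenvalues of $\Sigma$ are $1/2$ and $(3\pm\sqrt5)/4$. Thus (A) holds. Given functions $\eta_v$, set

$$(\alpha_2,\ldots,\alpha_s)^T=\frac1{\sqrt{s'}}\sum_{v\le2NH}\eta_vo_v.\tag{A.3}$$

The linear predictor is $\eta_v$ at levels $1\le v\le2NH$ and zero at higher levels. At level 0 it is

$$\alpha_1+(2NHs')^{-1/2}\sum_{v\le2NH}\eta_v.\tag{A.4}$$

Choose a nonnegative $\psi\in C_c^\infty(-1,1)$ with $\sum_{l\in\mathbb Z}\psi(u-l)^N=1$. It is obtained by dividing a bump that is positive on $[-1/2,1/2]$ by the $N$th root of the corresponding sum. Call $\{t:|Kt-l|<1\}$ window $l$, for $0\le l\le K$. Windows of the same parity are disjoint.

Let $\chi_i(t)=\chi(K_0t-i+1)$, $1\le i\le K_0$, for a fixed nonzero $\chi\in C_c^\infty(1/4,3/4)$ with values in $[0,1]$. If $K_0=1$, take $\chi_1\equiv1$ instead. Window $l$ meets the support of at most one $\chi_i$. Call its index $i(l)$, chosen arbitrarily if there is none. Put

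$$y_l(t)=\tau\psi(Kt-l)\sum_i\chi_i(t).$$

Divide levels $1,\ldots,2NH$ into $2H$ groups of size $N$. A *unit* is a pair $(a,l)$ consisting of a group $a$ and a window $l$ of the same parity. Give the units independent variables $U_{al}$, uniform on $\{1,\ldots,N\}$. For $\omega\in\{0,1\}^{K_0}$, and $v$ the $r$th level of group $a$, define on the window of unit $(a,l)$

$$\eta_v(t)=g\Big(\mu_0+z(y_l(t))\cos\frac{2\pi(r+U_{al})+\pi\omega_{i(l)}}N\Big),$$

and put $\eta_v=g(\mu_0)$ elsewhere. Finally, let

$$\alpha_1=\theta\sum_i\omega_i\chi_i^N,\qquad\theta=b_N\tau^N\sqrt{\frac H{2Ns'}}.\tag{A.5}$$

The sum of the $\eta_v$ over a group does not depend on $U$. By (A.2) and the choice of $\psi$, the sum over all groups equals its value at $\omega=0$ minus $Hb_N\tau^N\sum_i\omega_i\chi_i^N$. Therefore (A.4) depends on neither $U$ nor $\omega$.

*Step 3. Verification of* (B). For small $\tau$, all $|\eta_v|\le M$. Evaluating (A.4) at $\omega=0$ shows that it too is bounded by $M$.

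On window $l$, each $\eta_v-g(\mu_0)$ with group of the same parity as $l$ is one of $N$ smooth functions supported in that window. Their derivatives of order $j\le d_0+1$ are bounded by $C\tau K^j$. In a coordinate of $\sum_v\eta_vo_v$, the coefficient of each such function is a sum of $H$ entries from one row of the matrix. Which entries occur depends on $U$, but not on $\omega$. The coefficient of $g(\mu_0)$ is a sum of $2NH$ entries.

Choose the column signs independently at random. For each $U$, Hoeffding's inequality shows that all these $O(sK)$ sums are bounded by $C\sqrt{H\log n/s}$, except with probability $n^{-2}$. By Fubini's theorem, we can fix the signs so that the bounds hold outside a set of $U$ of probability at most $n^{-2}$.

Outside that set, the Hölder norms of $\alpha_2,\ldots,\alpha_s$ are at most $C\sqrt{H\log n}\,(1+\tau K^d)/s$. Thus (B) holds for every $\omega$ and large $n$, provided that

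$$\frac{\tau K^d\sqrt{H\log n}}s\to0,\qquad|\theta|K_0^d\le c,\tag{A.6}$$

with $c$ small enough.

*Step 4. Distance between the mixtures.* Let $\mathbb P_\omega$ be the law of the data averaged over $U$. The law of the $(X_i,T_i)$ does not depend on $(\omega,U)$. Given these variables, the responses in different units are independent, and the remaining responses have a law free of $\omega$.

Consider a unit $(a,l)$ containing $u$ observations, relabeled $1,\ldots,u$, at positions $r_1,\ldots,r_u$ of group $a$. Its likelihood ratio with respect to independent Bernoulli$(\mu_0)$ responses is

$$\frac1N\sum_{U=1}^N\prod_{j=1}^u\Big\{1+\epsilon_j\cos\frac{2\pi(r_j+U)+\pi\omega_{i(l)}}N\Big\},\qquad\epsilon_j=\frac{z(y_l(T_j))(Y_j-\mu_0)}{\mu_0(1-\mu_0)}.$$

Since $|\epsilon_j|\le C\tau\le1/2$, this ratio is at least $2^{-u}$. On expanding the product, each term with fewer than $N$ cosines has an average that does not depend on $\omega_{i(l)}$. Changing that bit therefore leaves the ratio unchanged if $u<N$, and changes it by at most $2^{u+1}(C\tau)^N$ otherwise. The squared Hellinger distance for the unit is at most $C8^u\tau^{2N}1\{u\ge N\}$.

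The count $u$ is binomial with mean at most $\lambda=Nn/(s'K)\le C$, so

$$E[8^u1\{u\ge N\}]\le\sum_{j\ge N}\frac{(8\lambda)^j}{j!}\le C\lambda^N.$$

One bit affects at most $CHK/K_0$ units. Squared Hellinger distance is subadditive over independent components. Hence mixtures differing in one bit have distance tending to zero if

$$H\tau^{2N}\frac K{K_0}\Big(\frac n{sK}\Big)^N\to0.\tag{A.7}$$

The bumps in (A.5) have disjoint supports and squared norms of order $\theta^2/K_0$. Under (A.7), no test of a bit has average error below $1/2-o(1)$. Summing over the bits, as in Assouad's lemma (Tsybakov (2009)), gives Bayes risk at least $c\theta^2$. Estimators may be truncated to $[-|\theta|,|\theta|]$, so the exceptional values of $U$ contribute at most $4\theta^2n^{-2}$. We conclude that (A.6) and (A.7) imply $\mathcal R_n\ge c\theta^2$.

*Step 5. Choice of parameters.* First let $\gamma<\gamma_*$ and $\nu_N<\nu'<\nu_1$. Take

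$$H=1,\quad\tau^{2N}=sn^{-\nu'},\quad K_0=\lfloor cn^{\nu'/(2d)}\rfloor,\quad K=\Big\lceil\frac ns\,n^{(1-\nu'/\nu_1)/(N-1)}\log n\Big\rceil.$$

Then $\theta^2\asymp n^{-\nu'}$, and the left side of (A.7) is $O((\log n)^{1-N})$. By (A.1),

$$(\tau K^d/s)^{2N}=n^{a_N(\nu_N-\nu')/(N-1)+o(1)},$$

so (A.6) holds. Also, $\tau\to0$ because $K^d/s\to\infty$, and $K/K_0\to\infty$ because $1-\gamma>1/(2d+1)$. Letting $\nu'\downarrow\nu_N$ gives $\mathcal R_n\ge n^{-\nu_N-o(1)}$.

For the exponent $\nu_1$, take all other coefficients to be zero and $\alpha_1=cK_0^{-d}\sum_i\omega_i\chi_i$, with $K_0\asymp n^{1/(2d+1)}$. Adjacent laws have squared Hellinger distance at most $Cc^2nK_0^{-2d-1}$. For small $c$, Assouad's lemma gives $\mathcal R_n\ge c'n^{-\nu_1}$.

Now let $\gamma>\gamma_*$, so that $\kappa<0$. Take $N$ large, $\tau$ a small constant, $K_0=1$, and

$$K=\Big\lceil\frac ns\,n^{2/(N-1)}\Big\rceil,\qquad H=\Big\lfloor\min\Big\{\frac{s^2}{K^{2d}\log^2n},\frac{s'}{2N}\Big\}\Big\rfloor .$$

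Then $H\to\infty$, (A.6) holds, and the left side of (A.7) is $O(1/n)$. Moreover,

$$\theta^2\asymp H/s\asymp\min\{1,\ n^{(2d+1)\gamma-2d-4d/(N-1)+o(1)}\}.\tag{A.8}$$

Since $N$ is arbitrary, the first assertion follows. If $\gamma>2d/(2d+1)$, a fixed large $N$ makes (A.8) of order one.

**Proof of Theorem 2.** We may assume $\gamma<2d/(2d+1)$, since otherwise $\nu=0$ and the loss is bounded. The proof uses Lemmas A.1–A.4 below.

*Step 1. Preliminaries.* For any square integrable $f$, (A) gives

$$\|E[Xf(X)]\|^2\le B\,E|f(X)|^2.\tag{A.9}$$

As a map of $\mathbb R^2$, $\Phi$ is Lipschitz. Its Jacobian is $\phi'(u)I+O(v_0)$ for $|v|<v_0$, and $\mathrm{diag}(\phi'(u),1)+O(v_0)$ for $|v|>v_0$. For small $v_0$, the symmetric part is uniformly positive definite. Consequently, $G$ is Lipschitz and

$$\mathrm{Re}\,(a-a')^*\{G(a)-G(a')\}\ge c\|a-a'\|^2.$$

For small $c'>0$, the map $a\mapsto a-c'\{G(a)-y\}$ is a contraction. Thus $F$ exists and is Lipschitz with a constant free of $s$. Its restriction to $\mathbb R^s$ is real and smooth.

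For real $y$, regard $F_j(y)=D^jF(y)/j!$ as an $s\times s^j$ matrix, and write

$$Q_y(h)=\sum_{j=0}^kF_j(y)h^{\otimes j}.$$

For a complex random vector $\zeta$ and $q\ge2$, put $[\zeta]_q=\sup_{\|v\|=1}(E|v^T\zeta|^q)^{1/q}$. Minkowski's inequality, applied to the squared coordinates of $V\zeta$, gives the first inequality below. Conditioning then gives the second, for independent $\zeta$ and $\zeta'$:

$$(E\|V\zeta\|^q)^{1/q}\le\|V\|_{HS}[\zeta]_q,\qquad[\zeta\otimes\zeta']_q\le[\zeta]_q[\zeta']_q.\tag{A.10}$$

If $\|W\|\le C\sqrt s$ and $[W]_2\le C$, then

$$[W^{\otimes j}]_2\le Cs^{(j-1)/2}.\tag{A.11}$$

Indeed, reshape $v$ as an $s^{j-1}\times s$ matrix $V$, use $|v^TW^{\otimes j}|\le\|W\|^{j-1}\|VW\|$, and apply (A.10).

*Step 2. Reduction to a polynomial.* Take $\delta<1-\gamma$. If $\gamma<\gamma_*$, also take $\delta\le\kappa/(4d)$ and $J=\lceil4/\kappa\rceil$. Choose a constant $A_0$ such that always $n\|\hat h_l^{(r)}(t)\|\le n^{A_0}$, and put $\varepsilon=n^{-(J+1)A_0-1}$. Then choose $k\ge\max(J,1)$ so that $\varepsilon^{-J}n^{-\delta(k+1)/2}\le1/n$.

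Some interval has too few observations with probability at most $Ke^{-cn/K}=o(1/n)$. As the loss is bounded, we may extend part 0 by further independent observations and ignore this event. The observations selected from different intervals are then independent, and those from one interval are i.i.d.

Let $\bar m=P_Km$ and $\xi=\hat m-\bar m$. By Lemma A.3,

$$E\xi(t)^{\otimes i}=0,\qquad[\xi(t)^{\otimes i}]_q\le C_qn_1^{-i/2},\qquad1\le i\le k.\tag{A.12}$$

Also $s/n_1\le Cn^{-\delta}$. Condition on parts $1,\ldots,J$. Each shift $\varepsilon\sum_{r\in I}\hat h_{l_r}^{(r)}(t)$ has norm $O(1/n)$, so the moment bound in (A.12) remains true after it is added to $\xi(t)$. By Lemma A.4, replacing $F(\bar m+\cdot)$ by $Q_{\bar m}(\cdot)$ changes each term of (2.3) by $O(1/n)$ in root mean square.

The alternating sum over $I$ removes every monomial that omits one of the $j$ shifts. A remaining monomial of degree $j'>j$ in the shifts contributes at most $C\varepsilon^{j'-j}n^{A_0j'}\le C/n$, by Lemma A.2 and (A.12). There are $O(\log^Jn)$ tuples. Hence $E\|\hat A-A\|^2=o(1/n)$, where

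$$A=\sum_{j=0}^J\sum_{\mathcal L_j}\sum_{i=0}^{k-j}\binom{i+j}{j}e_1^TF_{i+j}(\bar m)\big(\xi^{\otimes i}\otimes\hat h^{(1)}_{l_1}\otimes\cdots\otimes\hat h^{(j)}_{l_j}\big).\tag{A.13}$$

*Step 3. Bias.* By (A.12) and independence of the parts, only the terms with $i=0$ contribute to $EA$. If $\gamma>\gamma_*$, then $EA=e_1^TF(\bar m)$, and Lemma A.1 gives

$$\|EA-\alpha_1\|^2\le CsK^{-2d}\log n\le n^{-\nu+2d\delta+o(1)}.$$

Now let $\gamma<\gamma_*$. Put $h_l=E\hat h_l^{(r)}$ and $\beta=s^2K^{-2d}\log n\le n^{-\kappa+2d\delta+o(1)}$. Lemma A.1 gives

$$s\sup_t\|h_l(t)\|^2\le C\beta\,2^{-2dl}\le1,\tag{A.14}$$

and shows that $\bar m+\sum_lh_l$ is uniformly within $O(1/n)$ of $m$.

Expand $F(\bar m+\sum_lh_l)$ to order $J$. By Lemma A.2, the remainder is at most $C\beta^{(J+1)/2}=O(1/n)$. The terms of the expansion that are missing from $EA$ have $j\ge2$ and $(l_1,\ldots,l_j)\notin\mathcal L_j$. For these, $2^{l_1+\cdots+l_j}>\Lambda^{j/(j-1)}$. The square of each is therefore at most

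$$Cs^{-1}\beta^j\Lambda^{-2dj/(j-1)}\le n^{-\nu+2dJ\delta+o(1)},$$

where we used (A.1) with $N=j$ and $\nu'=\nu\le\nu_j$. Summing over the tuples gives $\|EA-\alpha_1\|^2\le n^{-\nu+2dJ\delta+o(1)}$.

*Step 4. Variance.* Let $\|f\|=1$. Write $\hat h^{(r)}_l=h_l+\zeta^{(r)}_l$ and expand (A.13). We show that each random term $W$ satisfies $E|\int fW|^2\le C\Lambda/n$.

Suppose $W$ has no factor $\zeta$. Then $i\ge1$, and $W$ is centered and independent across the $K$ intervals. Lemma A.2, (A.12) and (A.14) give $E|W(t)|^2\le Cs^{i-1}n_1^{-i}\le C/n_1$. The Cauchy–Schwarz inequality on each interval yields

$$E\Big|\int fW\Big|^2\le\frac C{Kn_1}\le\frac Cn.$$

Otherwise, let $\zeta$ be a factor of highest resolution among those present. Write $W=u^T\zeta$, where the vector function $u$ is independent of $\zeta$. The kernel defining $\zeta$ is that of an orthogonal projection, so (A) gives

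$$E\Big[\Big|\int fu^T\zeta\Big|^2\,\Big|\,u\Big]\le\frac Cn\int f^2\|u\|^2.$$

We have $[\zeta_l^{(r)}(t)]_2^2\le CK_l/n\le C2^l/s$. The row $e_1^TF_{i+j}$ has squared norm at most $Cs^{i+j-1}$. Thus (A.10), (A.12) and (A.14) give $E\|u(t)\|^2\le C\prod2^{l_r}$, the product being over the other factors $\zeta$. By the definition of $\mathcal L_j$, this is at most $C\Lambda$.

Summing over the terms and over an orthonormal basis of the range of $P_{K_0}$,

$$E\|P_{K_0}(A-EA)\|^2\le n^{o(1)}K_0\Lambda/n=n^{-\nu+o(1)}.$$

Finally, $\|P_{K_0}\alpha_1-\alpha_1\|^2\le CK_0^{-2d}\le Cn^{-\nu}$. Taking the real part and truncating do not increase the error. Since $J$ does not depend on $\delta$, a small enough $\delta$ completes the proof.

**Lemma A.1.** *For every $K\ge1$, $\sup_t\|m(t)-P_Km(t)\|\le C\sqrt{s\log n}\,K^{-d}$.*

**Proof of Lemma A.1.** Fix $t$ and write $x^T\alpha(t+u)=p_x(u)+r_x(u)$, where $p_x$ is the Taylor polynomial of degree $d_0$. By (A) and (B), $Er_X(u)^2\le Cs|u|^{2d}$. Let

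$$D_x=\max_{1\le j\le d_0}|p_x^{(j)}(0)|^{1/j},$$

with $D_x=0$ if $d_0=0$.

For $h$ below a fixed constant, we can choose a sign so that the points $t\pm ih$, $0\le i\le d_0$, lie in $[0,1]$. If $|r_x|\le1$ at the corresponding nodes, then $|p_x|\le M+1$ there, and interpolation gives $D_x\le C/h$. Hence $P(D_X>C/h)\le Csh^{2d}$. Since also $D_x\le Cs$, integrating this tail bound gives $ED_X^{2d}\le Cs\log n$.

The function $\phi(p_x(u))$ differs from its Taylor polynomial of degree $d_0$ by at most $C|D_xu|^{d_0+1}$ when $|D_xu|\le1$, and by at most $C|D_xu|^{d_0}$ otherwise. Both bounds are at most $C|D_xu|^d$. Restoring $r_x$ adds at most $C|r_x(u)|$.

By (A.9), $m(t+u)$ is therefore within $C\sqrt{s\log n}\,|u|^d$ of a vector polynomial of degree $d_0$. The lemma follows because $P_K$ acts separately on each interval, reproduces such polynomials, and has $|\Pi_K|\le CK$.

**Lemma A.2.** *For fixed $j\ge1$ and all $y\in\mathbb R^s$, the $s\times s^j$ matrix $F_j(y)$ has operator norm at most $Cs^{(j-1)/2}$.*

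**Proof of Lemma A.2.** The matrix $\Omega=E[\phi'(X^TF(y))XX^T]$ has eigenvalues in $[c,C]$, and $F_1=\Omega^{-1}$. For $j\ge2$, differentiating $G(F(y))=y$ gives

$$D^jF[h_1,\ldots,h_j]=-\Omega^{-1}\sum_\pi E\Big[X\phi^{(|\pi|)}(X^TF(y))\prod_{I\in\pi}X^TD^{|I|}F[h_I]\Big],$$

where $\pi$ ranges over the partitions of $\{1,\ldots,j\}$ into $r\ge2$ sets.

By (A.9) and (A.11), the matrix $E[\phi^{(r)}(X^TF(y))X(X^{\otimes r})^T]$ has norm at most $Cs^{(r-1)/2}$. By induction, $\bigotimes_{I\in\pi}D^{|I|}F$ has norm at most $Cs^{(j-r)/2}$. Multiplying these bounds proves the claim.

**Lemma A.3.** *If $s\le n_1$, then* (A.12) *holds for every fixed $q\ge2$.*

**Proof of Lemma A.3.** We have $\xi(t)=n_1^{-1}\sum_bW_b$, where

$$W_b=\sum_rw_r(Z_{br}-EZ_{br}),\qquad Z_{br}=K^{-1}\Pi_K(t,T_{br})X_{br}Y_{br}.$$

The $W_b$ are i.i.d., with $\|W_b\|\le C\sqrt s$ and $[W_b]_2\le C$. For real $v$, the coefficient of $u^j$ in $\log E\exp(uv^TW_b)$ vanishes for $j=1$, and is a multiple of $\sum_rw_r^j$ for $j\ge2$. By (2.2), $EW_b^{\otimes j}=0$ for $1\le j\le k$.

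For a unit vector $v$ and any set $I$ of blocks, the variables $n_1^{-j}v^TW_b^{\otimes j}$, $b\in I$, are centered and bounded by $C(\sqrt s/n_1)^j\le Cn_1^{-j/2}$. By (A.11), their total variance is at most $Cn_1^{1-2j}s^{j-1}\le Cn_1^{-j}$. Bernstein's inequality gives

$$\Big[n_1^{-j}\sum_{b\in I}W_b^{\otimes j}\Big]_q\le C_qn_1^{-j/2}.\tag{A.15}$$

Expand $\xi(t)^{\otimes i}$ according to which block indices coincide. Up to permutations of the tensor factors, it is a sum of a bounded number of expressions

$$n_1^{-i}\sum_{b_1,\ldots,b_r\ \mathrm{distinct}}W_{b_1}^{\otimes j_1}\otimes\cdots\otimes W_{b_r}^{\otimes j_r},\qquad j_1+\cdots+j_r=i.$$

Each has mean zero. As in the usual proof of decoupling (de la Peña and Giné (1999)), assign the blocks independently and uniformly to sets $I_1,\ldots,I_r$. The last display is $r^r$ times the average, over assignments, of

$$\bigotimes_{a=1}^r\Big(n_1^{-j_a}\sum_{b\in I_a}W_b^{\otimes j_a}\Big).$$

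For each assignment the factors are independent, so (A.10) and (A.15) finish the proof.

**Lemma A.4.** *Let $y\in\mathbb R^s$ and $s\sigma^2\le1$. If a complex random vector $h$ satisfies $[h^{\otimes j}]_{2k+2}\le C\sigma^j$ for $1\le j\le k$, then*

$$E\|F(y+h)-Q_y(h)\|^2\le C(s\sigma^2)^{k+1}.$$

**Proof of Lemma A.4.** For real $u$ and complex $w$,

$$\Big|\Phi(u+w)-\sum_{r=0}^k\frac{\phi^{(r)}(u)}{r!}w^r\Big|\le C|w|^{k+1}.\tag{A.16}$$

For $|w|\le v_0$, this follows by expanding each $\phi^{(j)}(u+\mathrm{Re}\,w)$ to order $k-j$. For $|w|>v_0$, it follows from the Lipschitz property of $\Phi$.

For $x$ in the support of $X$, put $u_j(x)=x^TF_j(y)h^{\otimes j}$. Since $\|x\|\le B\sqrt s$, Lemma A.2 bounds the $L_{2k+2}$ norm of $u_j(x)$ by $C(\sqrt s\sigma)^j$.

Apply (A.16) with $u=x^TF(y)$ and $w=\sum_{j=1}^ku_j(x)$, expand the powers of $w$, multiply by $x$, and integrate over $P_X$. The terms of total degree at most $k$ in $h$ sum to $y+h$. This is true for real $h$ because $G\circ F$ is the identity, and so it holds as an identity of polynomials. Consequently,

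$$G(Q_y(h))=y+h+\int x\,r(x)\,dP_X(x).$$

Here $|r(x)|$ is at most $C$ times a finite sum of products of at most $k+1$ of the $|u_j(x)|$, each of total degree at least $k+1$. Hölder's inequality gives $E|r(x)|^2\le C(s\sigma^2)^{k+1}$. The result follows from (A.9) and the Lipschitz property of $F$.

**Proof of Theorem 3.** For the positive assertion, split the sample into $\lceil\log n\rceil$ parts. The limit $\gamma$ is unchanged, so Theorem 2 applies to every coordinate in every part. Select $j$ if $\|\hat\alpha_j\|>\rho/2$ in a majority of the parts. When $\alpha_j\equiv0$ or $\|\alpha_j\|\ge\rho$, Markov's inequality bounds the error probability of each vote by $n^{-\delta'/2}$ for large $n$. The majority errs with probability at most $(4n^{-\delta'/2})^{(\log n)/2}=o(1/s)$, and a union bound applies.

For the negative assertions, use the last construction in Step 5 of the proof of Theorem 1. There $\alpha_1\equiv0$ under $\mathbb P_0$ and $\alpha_1\equiv\theta$ under $\mathbb P_1$. The total variation distance between these laws tends to zero, and both priors give probability $1-o(1)$ to (B). By (A.8), a large enough $N$ gives $|\theta|\ge\rho$ in (i), and keeps $|\theta|$ bounded away from zero in (ii). A rule that is correct at level $\rho$ would distinguish the two laws through the event $\{1\in\hat S\}$. Its two error probabilities therefore sum to at least $1-o(1)$.
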